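# On Which Data Can a Factorization Machine Be Learned: An Optimal Guarantee for Every Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorization machines (FMs) are used on sparse, categorical and heavy-tailed data, yet their learning guarantees assume well-spread features or incoherent factors. We show that independence of the input fields is enough. Consider a rank $k$ FM on $d$ features, grouped into any number of independent numerical or one-hot fields with arbitrary unknown distributions. We give a polynomial-time algorithm that uses $\tilde O(kd/\epsilon^2)$ samples and recovers the model outside a set of field values of probability $\epsilon$. The target accuracy and the magnitude of the data enter only through logarithms. There is no moment, small-ball, incoherence or condition number assumption, and the rate is optimal in $k$, $d$ and $\epsilon$ up to logarithmic factors. When the fields are arbitrary independent random vectors, $\tilde O(k^2d/\epsilon^2)$ samples suffice.

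## 1 Introduction

A factorization machine [14] predicts a label from pairwise products of features, with the coefficients tied together by a low-rank factor. Its input is usually a concatenation $x=(x_1,\dots,x_m)\in\mathbb R^d$ of *fields* $x_a\in\mathbb R^{d_a}$, such as a user, an item, a count or a price. Writing $\mathcal D(\cdot)$ for the block-diagonal part of a matrix, with one block per field, the model is

$$f^*(x)=b^*+x^\top w^*+x^\top M^*x,\qquad M^*=L^*-\mathcal D(L^*),\qquad \operatorname{rank}(L^*)\le k. \tag{1}$$

We take $L^*$ symmetric, which at most doubles the rank.

Regression on all monomials learns (1) from about $d^2$ samples, although the model has only $O(kd)$ parameters. Lin et al. [11] asked whether $\tilde O(kd)$ samples suffice and how the answer depends on the constraints placed on $L^*$. They studied independent sub-gaussian coordinates, and their bounds depend polynomially on the standardized moments. This excludes the data for which FMs were designed. A binary feature that is active with probability $1/d$ has standardized fourth moment about $d$, and their main bound then exceeds $d^3$.

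In this work we answer the question for every distribution with independent numerical or categorical fields. The sample complexity is $\tilde O(kd)$, it does not grow with the number of fields, and it is attained in polynomial time. Since some interactions may be too rare to observe, the learner may give up on field values of probability $\epsilon$. We determine the cost of this parameter as well.

Section 2 reviews earlier guarantees. Section 3 presents the main theorem, the algorithm and the consequences for FM modeling, and Section 4 concludes. The proofs are in the appendix.

## 2 A Revisit of Known Guarantees

One line of work restricts the features. Symmetric matrix sensing is solved for sub-gaussian designs in [3]. Lin and Ye [12] learn the generalized FM, which keeps the diagonal of $L^*$, from $\tilde O(k^3d)$ Gaussian samples. Lin et al. [11] reduce this to $\tilde O(k^2d)$ for sub-gaussian coordinates with their $\tau$-Moment Invertible Property (MIP). Huang and Li [8] recently obtained $O(kd)$ for low-rank quadratic sampling under $4+\delta$ moments, with constants polynomial in those moments.

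The paper [11] also states the rate $\tilde O(kd)$ for model (1) with scalar fields, which it calls iFM. Its convergence analysis, however, uses $\operatorname{rank}(M^*)\le k$. Removing the diagonal generally gives a matrix of full rank, as $\mathbf 1\mathbf 1^\top-I$ shows, so that analysis does not apply as written. Corollary 9 below proves the rate with a different algorithm.

A second line of work treats two or three fields and restricts the target. Chen et al. [4] recover pairwise interaction tensors, and inductive matrix completion [17] recovers a bilinear form. Both assume incoherence. The closest result to ours is by Kelner et al. [9], who complete 99% of the rows and columns of any rank $k$ matrix from $kd^{1+o(1)}$ uniform entries. This is the case of two uniform categorical fields. We take from them the form of the guarantee and the idea of measuring progress on a large unknown product set.

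The many-field problem is not covered by these results. Each label sums $\binom m2$ interactions. Splitting the fields into two halves exposes a low-rank block of $M^*$, but the interactions within the halves then act as noise that can be as large as the signal. Filling in a diagonal to restore low rank is NP-hard in the positive semi-definite (PSD) case [16]. Finally, all $m$ fields must share the single budget $\epsilon$.

Several of our subroutines adapt known tools. Whitening with outlier removal follows [7]. Filtering with a matrix potential comes from robust mean estimation [5, 6]. The soft-thresholding inequality is from [10], and rank reduction adapts the iterative SVD of [1]. Covering a mask by rectangles was used for low-rank approximation in [13].

## 3 Main Results

Throughout, the $m\ge2$ fields are independent and $k\le d$. We observe i.i.d. pairs $(x,y)$ with
$$y=f^*(x)+\nu,\qquad \mathbb E[\nu^2\mid x]\le\sigma^2 .$$
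The noise need not be centered.

A field is *categorical* if $x_a\in\{0,e_1,\dots,e_{d_a}\}$. It is *numerical* if $x_a=\xi$ or $x_a=(\xi,\xi^2)$ for a real random variable $\xi$. Fields of these two kinds are called *standard*.

A *box* is a product set $G=\prod_aG_a$. We write $\mathbb P_G,\mathbb E_G,\mu_G,\Sigma_G$ for probability, expectation, and the mean and covariance of $x$, all conditioned on $G$. The fields remain independent, so $\Sigma_G$ is block-diagonal. A quadratic polynomial is *hollow* if its symmetric coefficient matrix has zero diagonal blocks. Vectors in $\mathbb R^{d_a}$ are padded with zeros when needed. We put $|v|_Y^2=v^\top Yv$ and write $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

### 3.1 Learning without Distributional Constants

Fix $\epsilon\in(0,1/4]$ and $\zeta,\eta\in(0,1)$. Let $B\ge2$ be a known bound on $|b^*|$, $|w^*|$ and $\|M^*\|_F$ such that $\mathbb P(\max_a|x_a|>B)\le\epsilon/2$. Every instance has such a $B$. For a large absolute constant $C_0$, put
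$$\lambda=\Big\lceil C_0\log\frac{dB}{\epsilon\zeta\eta}\Big\rceil .$$

**Theorem 1.** *Suppose $\sigma\le\zeta/\sqrt\lambda$. With probability at least $1-\eta$, Algorithm 1 returns a hollow polynomial $\hat f$ for which some box $K\subseteq\{\max_a|x_a|\le B\}$ satisfies*
$$\mathbb P(K)\ge1-\epsilon,\qquad \mathbb E_K(\hat f-f^*)^2\le\zeta^2. \tag{2}$$
*The algorithm uses*

- *$O(kd\,\epsilon^{-2}\lambda^{32})$ samples if all fields are standard;*
- *$O(k^2d\,\epsilon^{-2}\lambda^{32})$ samples if the fields are arbitrary random vectors.*

*It performs $\operatorname{poly}(d,1/\epsilon,\lambda)$ arithmetic operations and eigendecompositions.*

In particular, $|\hat f-f^*|\le\zeta/\sqrt\epsilon$ on a $1-2\epsilon$ fraction of inputs. Noiseless integer labels can therefore be predicted exactly on such a fraction. The second bound covers multi-hot fields and dense embeddings, with any dependence inside a field. We have not optimized the exponent of $\lambda$. Apart from this factor, the first bound cannot be improved.

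**Proposition 2.** *Let $k$ be an even divisor of $d$, and let $\zeta\le\epsilon\le1/20$. There is a distribution on two categorical fields for which any algorithm that achieves (2) with probability $3/4$ on all targets with $B=d$ needs $\Omega(kd/\epsilon^2)$ samples, even when $\sigma=0$.*

### 3.2 Clipped Gradient Descent with Value Elimination

The algorithm maintains a hypothesis $\hat f$, an error level $t$ and a box $G$. Each round deletes a few values from the fields, takes one gradient step and halves $t$. Deleting values field by field preserves independence. The parameters are

$$\gamma=\frac1\lambda,\quad \theta=\frac{\lambda^4}{\epsilon},\quad \kappa=\lambda^3\theta,\quad r=4k\lambda,\quad \Lambda=\lambda^2\theta d,\quad \alpha=\frac1{\lambda^2d},$$

$$\beta=\begin{cases}(\lambda^6\kappa)^{-1}&\text{standard fields},\\ (\lambda^6\kappa k)^{-1}&\text{otherwise},\end{cases}\qquad Q=\frac{r\lambda}\beta,\quad R=\lambda\kappa Q,\quad n=\lceil\lambda^6Rd\rceil .$$

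A *batch* consists of $n$ fresh samples conditioned on a box, obtained by rejection. The constants in $O(\cdot)$ and $\lesssim$ are absolute and independent of $C_0$.

**Frames.** A *frame* is a center $c$ together with a positive definite block-diagonal matrix $H$. It *fits* $G$ if
$$\Sigma_G\preceq H,\qquad |c-\mu_G|_{H^{-1}}\le\gamma,\qquad |x_a-c_a|^2_{H^{-1}}\le\Lambda\ \text{ for all } a \text{ and } x_a\in G_a .$$
We write $z=H^{-1/2}(x-c)$ and use two primitives.

- **Trim**$(Y)$, for $Y\succeq0$, deletes from each $G_a$ the values with $|x_a-c_a|_Y^2>\theta\operatorname{tr}(YH)$.
- **Whiten** calls Trim$(H^{-1})$ and draws a batch from $G$. It replaces $c$ by the empirical mean and $H$ by $\mathcal D(\hat\Sigma)+\gamma H/2$, where $\hat\Sigma$ is the empirical covariance.

**Cuts.** Label the fields with distinct strings of $J=\lceil\log_2m\rceil$ bits. Let $A_{[s]}$ keep the blocks $(a,b)$ of $A$ for which bit $s$ equals $0$ in $a$ and $1$ in $b$. A matrix is *supported on cut $s$* if its nonzero blocks all join fields that differ in bit $s$. Let $\mathcal R_s$ keep the blocks whose two fields agree in the first $s-1$ bits. For symmetric $A$ with $\mathcal D(A)=0$,
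$$A=\sum_{s\le J}\mathcal R_s\big(A_{[s]}+A_{[s]}^\top\big).$$
Each $\mathcal R_s$ extracts the diagonal blocks of a partition, so it increases neither $\|\cdot\|_F$ nor $\|\cdot\|_*$. These maps commute with multiplication by block-diagonal matrices. Although $M^*$ may have full rank, $\operatorname{rank}(M^*_{[s]})\le k$.

A *test set* is a single value of a categorical field, or an interval of values of $\xi$ in a numerical field.

---

**Algorithm 1.** Initialize $\hat f=0$, $G=\{\max_a|x_a|\le B\}$, $c=0$, $H=d\lambda^2B^2I$ and $t=t_0=(d\lambda B)^3$. Run $T=\lceil\log_2(t_0/\zeta)\rceil$ rounds and return $\hat f$. In each round, $G^0$ is the starting box and $\bar y$ is $(y-\hat f(x))/t$ clipped to $[-\sqrt R,\sqrt R]$.

1. **Prune** (only if all fields are standard). Use a batch to compute the empirical versions $\hat p,\hat\omega$ of
$$p(\mathcal I)=\mathbb P_{G^0}(x_a\in\mathcal I),\qquad \omega(\mathcal I)=\mathbb E_{G^0}[\bar y^2;\,x_a\in\mathcal I].$$
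Delete every observed category, and every closed interval with observed endpoints, that has $\hat\omega>\theta\hat p+\alpha$.

2. **Filter.** Let $q=\lceil\log_2d\rceil+1$. Repeat $\lambda^2$ times: use a batch from $G^0$ to compute the empirical version $\hat S$ of
$$S=\theta I+\mathcal D\big(\mathbb E_{G^0}[\mathbf 1_G\,\bar y^2zz^\top]\big),$$
and call Trim$(H^{-1/2}\hat S^{q-1}H^{-1/2})$. After the last repetition, call Whiten.

3. **Descend.** Use a batch from $G$ to compute the empirical means $\hat b,\hat w,\hat X$ of $\bar y$, $\bar yz$ and $\frac12\bar y(zz^\top-\mathcal D(zz^\top))$. Soft-threshold the eigenvalues of $\hat X$ at $\delta=\gamma/\sqrt{r\lambda}$, then erase the diagonal blocks to obtain $X$. Put $h=\hat b+\hat w^\top z+z^\top Xz$.

4. **Compress.** Use coordinates in which the $H$ of step 3 is the identity. Let $N$ be the matrix of $\hat f/t+h$. For each $s\le J$, set $F_s=N_{[s]}$ and repeat $\lambda$ times:
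   - call Trim$(F_s^\top F_s)$ and then Whiten;
   - replace $F_s$ by $(I-\Pi)F_s$, where $\Pi$ projects onto the top $k$ left singular vectors of $F_sH^{1/2}$.

5. With the current center $c$, put $h'(x)=(x-c)^\top\sum_s\mathcal R_s(F_s+F_s^\top)\,(x-c)$. Set $\hat f\leftarrow\hat f+t(h-h')$ and then $t\leftarrow t/2$.

---

The output is a combination of $J$ masked matrices of rank $O(k\lambda)$ and an affine function. It has $\tilde O(kd)$ parameters but need not have the form (1).

We now state the steps of the analysis. Each fails with probability $O(ne^{-\lambda})$ per batch, given the past. For large $C_0$ we have $T\le\lambda/10$ and $J\gamma\lesssim1/C_0$. Every box that occurs has probability at least $3/4$, as the accounting in Appendix G shows.

**Lemma 3.** *Suppose the frame fits a box containing $G$. Then Trim deletes probability at most $2/\theta$. After Whiten, the new frame $(c',H')$ fits the new box $G'$, and*
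$$\Sigma_{G'}+\gamma H/4\preceq H'\preceq\Sigma_{G'}+\gamma H. \tag{3}$$
*Every later frame satisfies $H''\preceq3H$.*

The squared error on $G$ cannot be controlled, because $G$ may contain huge interactions that no sample reveals. We control it instead on a smaller box, the *core*, which the algorithm never learns.

**Definition 4.** Let $g=(f^*-\hat f)/t$ have matrix $A$. The state is *$j$-good* if the frame fits $G$ and there is a box $K\subseteq G$ with the following properties.

- **(I1)** Each $K_a$ is cut out of $G_a$ by $j$ quadratic inequalities, and $\sum_a\mathbb P(x_a\in G_a\setminus K_a)\le j\beta$.
- **(I2)** $\mathbb E_K[g^2+|\nabla g|_H^2]\le1$ and $\mathbb E_G\min(g^2,R)\le1$.
- **(I3)** $A=\sum_s\mathcal R_s(\Delta_s)$, where $\Delta_s$ is symmetric, supported on cut $s$ and of rank at most $r$, and $\sum_s\|H^{1/2}\Delta_s\Sigma_K^{1/2}\|_F^2\le1$.

These bounds measure $A$ with the known matrix $H$ on one side and the unknown core covariance on the other. They control interactions in which at least one value belongs to the core.

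Fix a round that starts in a $j$-good state, where $j<T$. Denote its starting objects by $G^0,K^0,(c^0,H^0)$, and denote the box and frame after step 2 by $G^1,(c^1,H^1)$. Steps 1 and 2 spread out the clipped residual.

**Lemma 5.** *For every field,*
$$\mathbb E_{G^1}\big[\bar y^2(x_a-c^0_a)(x_a-c^0_a)^\top\big]\preceq O(\lambda\theta)H^0_a. \tag{4}$$
*For standard fields, Prune deletes probability $O(\lambda/\theta)$, and every test set satisfies*
$$\mathbb E_{G^1}[\bar y^2;\,x_a\in\mathcal I]\lesssim\theta p(\mathcal I)+\alpha. \tag{5}$$

The next lemma is the main step. After a slight shrinking of the core, the clipped labels behave as if they came from the core alone. Moreover, the known frame agrees with the core covariance in the directions that carry the error.

**Lemma 6.** *There is a box $K\subseteq K^0\cap G^1$ satisfying (I1) for $G^1$ and $j+1$ such that, with $P=\mathbb P_{G^1}(K)\,\Sigma_K\preceq H^1$,*
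$$\mathbb E_{G^1}(\bar y-g\mathbf 1_K)^2\lesssim\gamma,\qquad \mathbb E_K|\nabla g|^2_{H^1-P}\lesssim\gamma. \tag{6}$$

This takes the place of the restricted isometry property in [11] and makes the gradient step contract.

**Lemma 7.** *The polynomial $h$ of step 3 satisfies $\|X\|_F\lesssim1$ and*
$$\mathbb E_K\big[(g-h)^2+|\nabla(g-h)|^2_{H^1}\big]\lesssim\gamma,\qquad \mathbb E_{G^1}\min\big((g-h)^2,R\big)\lesssim\gamma .$$

The gradient step may raise the ranks in (I3). Compression restores them, so they do not grow from round to round.

**Lemma 8.** *After step 5 the state is $(j+1)$-good.*

Theorem 1 follows by induction on $j$.

### 3.3 Consequences for FM Modeling

Theorem 1 covers all three models compared in [11]. The conventional FM and iFM are instances of (1). The generalized FM $\xi^\top w^*+\xi^\top L^*\xi$ is also an instance, with fields $(\xi_a,\xi_a^2)$, because its diagonal terms are linear in these fields. Thus neither the PSD constraint, the diagonal-zero constraint nor the MIP condition is needed for prediction from $\tilde O(kd)$ samples.

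The coefficients themselves are recovered once no coordinate is nearly constant.

**Corollary 9.** *Suppose the fields are scalars, $\sigma=0$, and for some $\upsilon\in(0,1]$ we have $\mathbb P(|x_a-c|\ge\upsilon)\ge2\epsilon$ for all $a$ and all $c\in\mathbb R$. Then $b^*,w^*,M^*$ can be recovered to error $\zeta$, with probability $1-\eta$ and in polynomial time, from*
$$kd\,\epsilon^{-2}\operatorname{polylog}\big(dB/(\epsilon\upsilon\zeta\eta)\big)$$
*samples.*

The hypothesis holds with constant $\epsilon$ and $\upsilon$ for Rademacher and Cauchy coordinates. By the Paley–Zygmund inequality, it also holds for standardized coordinates with bounded fourth moments, which includes the setting of [11].

## 4 Conclusion

Factorization machines with independent numerical and categorical fields can be learned efficiently from $\tilde O(kd/\epsilon^2)$ samples, whatever the marginal distributions and the number of fields. This is optimal for guarantee (2) up to logarithmic factors. We do not know whether the extra factor $k$ for arbitrary vector-valued fields is necessary. We also do not claim that $\epsilon^{-2}$ is optimal when the set of correct predictions need not be a box. The proof uses independence across fields throughout.

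## A Preliminary

For large $C_0$, the number $e^{-\lambda}$ is smaller than any fixed inverse polynomial in $d,\lambda,1/\epsilon,1/\eta$. In particular, $\log n\le\lambda$. Note also that $R\ge4k\lambda^{15}\theta^2$.

**Matrix Bernstein inequality [15].** Let $Y$ be a random matrix or vector with dimensions at most $d$. Suppose $\|Y\|_2\le b$ and $\|\mathbb EYY^\top\|_2,\|\mathbb EY^\top Y\|_2\le v$. With probability $1-e^{-\lambda}$, the mean of $n$ independent copies is within $O(\sqrt{v\lambda/n}+b\lambda/n)$ of $\mathbb EY$ in spectral norm.

**Relative VC inequality [2, Theorem 5.1].** Fix a class of sets of bounded VC dimension. With probability $1-e^{-\lambda}$, the true and empirical probabilities of all its members satisfy $p\le2\hat p+O(\lambda/n)$ and $\hat p\le2p+O(\lambda/n)$.

**Boxes.** Let $K\subseteq G$ be boxes with $\pi=\mathbb P_G(K)\ge3/4$. Then $\mathbb E_KZ\le2\mathbb E_GZ$ for $Z\ge0$. A second moment matrix is smallest about the mean, so with $u_a=x_a-\mu_{K,a}$,
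$$\pi\Sigma_K\preceq\Sigma_G,\qquad \Sigma_{G,a}\preceq\Sigma_{K,a}+\mathbb E_G[u_au_a^\top;\,x_a\notin K_a]. \tag{7}$$
Applying Cauchy–Schwarz to $\operatorname{Cov}_G(v^\top x,\mathbf 1_K)$ gives
$$|\mu_K-\mu_G|^2_{H^{-1}}\le(1-\pi)/\pi\quad\text{whenever }\Sigma_G\preceq H. \tag{8}$$

**Hollow polynomials.** Let $f$ be hollow with matrix $A$, and put $w=\nabla f(\mu_K)$. Independence gives
$$\mathbb E_Kf^2=f(\mu_K)^2+|w|^2_{\Sigma_K}+2\|\Sigma_K^{1/2}A\Sigma_K^{1/2}\|_F^2,\qquad \mathbb E_K\nabla f\nabla f^\top=ww^\top+4A\Sigma_KA. \tag{9}$$

**Independent sums.** For independent centered random vectors, expanding the fourth power gives
$$\mathbb E\Big|\sum_aY_a\Big|^4\le3\Big(\sum_a\mathbb E|Y_a|^2\Big)^2+\sum_a\mathbb E|Y_a|^4. \tag{10}$$
Let $Z$ be a sum of independent variables in $[0,1]$. Let $\psi\in[0,R]$ satisfy $\mathbb E\psi\lesssim1$, with any dependence on $Z$. Then
$$\mathbb P(Z>2\mathbb EZ+\lambda)\le e^{-\lambda},\qquad \mathbb E[\psi Z]\lesssim\mathbb EZ+\lambda. \tag{11}$$
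Both bounds follow from $\mathbb Ee^Z\le e^{2\mathbb EZ}$. For the second, use $\psi Z\le\psi u+Re^{Z-u}$ with $u=2\mathbb EZ+\log R$. This inequality is what avoids a factor $m$ in the deleted probability.

**Scaling.** Within a round we divide $y,f^*,\hat f,\nu$ by $t$. Since $t>\zeta$, we then have $\mathbb E[\nu^2\mid x]\le\gamma$. Also $\bar y^2=\min((g+\nu)^2,R)$, so (I2) gives $\mathbb E_{G^0}\bar y^2\lesssim1$. All statements are invariant under affine changes of coordinates within the fields.

## B Proof of Lemma 3

If the frame fits $G^0\supseteq G$, then $\mathbb E_{G^0}(x_a-c_a)(x_a-c_a)^\top\preceq2H_a$. Hence $\sum_a\mathbb E_{G^0}|x_a-c_a|_Y^2\le2\operatorname{tr}(YH)$. Markov's inequality bounds the loss of Trim by $2/\theta$.

For Whiten, take $c=0$ and $H=I$. After trimming, $|x_a|^2\le\theta d$ and $\mathbb E_{G'}x_ax_a^\top\preceq4I$. By Bernstein's inequality, each field's empirical second moment has error $O(\sqrt{\theta d\lambda/n})$. Its empirical mean has squared error $O(d_a\lambda/n+\theta d\lambda^2/n^2)$. Since $n\ge\lambda^{20}\theta d$,
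$$\|\mathcal D(\hat\Sigma)-\Sigma_{G'}\|_2\le\gamma/4,\qquad |c'-\mu_{G'}|^2\le\gamma^4 .$$
This proves (3). In particular $H'\succeq\gamma I/4$, which gives $|c'-\mu_{G'}|_{H'^{-1}}\le\gamma$ and $|x_a-c'_a|^2_{H'^{-1}}\le16\theta d/\gamma\le\Lambda$. So the new frame fits $G'$.

Every later box has covariance at most $2H$. By (3) and induction, every later frame is at most $2H+3\gamma H\preceq3H$. ∎

## C Proof of Lemma 5

**Filter.** In each block, the summands $\mathbf 1_G\bar y^2S_a^{-1/2}z_az_a^\top S_a^{-1/2}$ are PSD, have mean at most $I$, and have norm at most $R\Lambda/\theta=\lambda^2Rd$. Bernstein's inequality gives
$$\big(1-\tfrac1{2q}\big)S\preceq\hat S\preceq\big(1+\tfrac1{2q}\big)S .$$
Put $Y=\hat S^{q-1}$, and let $S'\preceq S$ be the value of $S$ after trimming. The variable
$$Z=\sum_a\min\Big(1,\frac{|z_a|_Y^2}{\theta\operatorname{tr}Y}\Big)$$
has $\mathbb E_{G^0}Z\le2/\theta$. On the trimmed box none of its terms is truncated. Hence (11) gives
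$$\operatorname{tr}(S'Y)\le\theta\operatorname{tr}Y\,\big(1+\mathbb E_{G^0}[\bar y^2Z]\big)\lesssim\lambda\theta\operatorname{tr}Y .$$
For a unit eigenvector $v$ of $S'$, Jensen's inequality gives $v^\top Yv\ge(v^\top\hat Sv)^{q-1}\gtrsim(v^\top S'v)^{q-1}$. Using Hölder's inequality and $d^{1/q}\le2$, we obtain
$$\operatorname{tr}S'^q\lesssim\operatorname{tr}(S'Y)\lesssim\lambda\theta\operatorname{tr}S^{q-1}\lesssim\lambda\theta\,(\operatorname{tr}S^q)^{1-1/q}.$$
Thus $\operatorname{tr}S^q$ halves at each repetition until $(\operatorname{tr}S^q)^{1/q}\lesssim\lambda\theta$, and it never increases. Initially it is at most $d(3R)^q\le2^{\lambda^2}$. So finally $\|S\|_2\lesssim\lambda\theta$, which implies (4).

**Prune.** Apply the relative VC inequality to the sets $\{x_a\in\mathcal I\}$ and $\{x_a\in\mathcal I,\ \bar y^2>u\}$, and integrate over $u\in[0,R]$. Then $\theta p$ and $\theta\hat p$ agree within a factor $2$ and an additive error $O(R\lambda/n)\le\alpha/4$. The same holds for $\omega$ and $\hat\omega$.

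Every deleted test set therefore has $\omega\ge\theta p/4$. A finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence the union $\mathcal U_a$ of the sets deleted from field $a$ has $\omega(\mathcal U_a)\ge\theta p(\mathcal U_a)/8$. With $Z=\sum_a\mathbf 1\{x_a\in\mathcal U_a\}$, (11) gives
$$\tfrac\theta8\,\mathbb E_{G^0}Z\le\mathbb E_{G^0}[\bar y^2Z]\lesssim\mathbb E_{G^0}Z+\lambda .$$
So the deleted probability is $O(\lambda/\theta)$.

Any test set splits into the closed hull of its sample points and at most two test sets without sample points. The latter have $\omega\le\alpha$. The former was either deleted or has $\omega\lesssim\theta p+\alpha$. This proves (5). ∎

## D Proof of Lemma 6

Take $c^0=0$ and $H^0=I$. In this proof $\mathbb E$ and $\mathbb P$ are conditioned on $G^1$ unless indicated otherwise.

**Step 1: the new core.** Put $\Sigma_0=\Sigma_{K^0}$, and let $\Sigma_0^{-1/2}$ denote the pseudoinverse of its square root. Let $\Pi_s$ project onto the range of $\Sigma_0^{1/2}\Delta_s$. Define
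$$W=\mathbb E_{K^0}\nabla g\nabla g^\top+\sum_s\Delta_s\Sigma_0\Delta_s,\qquad V=\sum_s\Sigma_0^{-1/2}\Pi_s\Sigma_0^{-1/2}.$$
By (I2) and (I3), $\operatorname{tr}W\le2$ and $\operatorname{tr}(V\Sigma_0)\le rJ$.

Let $v$ and $u$ be supported on distinct fields, with $u\in\operatorname{range}\Sigma_0$. If $s$ is the first bit in which these fields differ, then
$$(v^\top Au)^2=\big\langle\Sigma_0^{1/2}\Delta_sv,\ \Pi_s\Sigma_0^{-1/2}u\big\rangle^2\le|v|_W^2\,|u|_V^2. \tag{12}$$

Set
$$K_a=\{x_a\in G^1_a\cap K^0_a:\ |x_a-\mu_{K^0,a}|_V^2\le Q\}.$$
By Markov's inequality, the values in the sets $K_a^0$ that violate the new inequality have total unconditional probability at most $rJ/Q\le\beta$. This gives (I1), and
$$\sum_a\mathbb P(x_a\notin K_a)\le\lambda\beta. \tag{13}$$

Put $u_a=x_a-\mu_{K,a}$. On $K_a$ we have $|u_a|_V^2\le4Q$, and $u_a\in\operatorname{range}\Sigma_0$ almost surely. Define
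$$W'=\mathbb E_K\nabla g\nabla g^\top\preceq2W,\qquad \rho_a=|u_a|_W^2,\qquad \rho'_a=|u_a|^2_{W'}\le2\rho_a .$$
By (8), $|\mu_K|\le1$. Since $\operatorname{tr}W\le2$, the frame condition and (4) give
$$\sum_a\mathbb E\rho_a\lesssim1,\qquad \sum_a\mathbb E[\bar y^2\rho_a]\lesssim\lambda\theta. \tag{14}$$

**Step 2: a value with large error is visible in the clipped labels.** Fix $x_a\in G_a^1$. Let $\mathbb E'$ average over the noise and over the other fields drawn from $K$. Since $g$ is affine in $x_a$, we can write
$$g=g_a+\ell,\qquad g_a=g(\mu_{K,a},x_{-a}),\qquad \ell=u_a^\top\nabla g .$$
Here $\mathbb E'g_a^2\le\mathbb E_Kg^2\le2$ and $\mathbb E'\ell^2=\rho'_a$.

Up to an additive constant, $\ell$ is the sum of the independent centered terms $2u_a^\top Au_b$ with $b\ne a$. By (12), each has square at most $16Q\rho_a$. So (10) gives $\mathbb E'\ell^4\le CQ\rho_a\rho'_a$ for an absolute constant $C$.

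Suppose $\rho_a>0$ and put $U=2CQ\rho_a$. From $\ell^2\le\min(\ell^2,U)+\ell^4/U$ we get $\rho'_a\le2\mathbb E'\min(\ell^2,U)$. Since $\ell=(g+\nu)-g_a-\nu$,
$$\min(\ell^2,U)\le3(1+U/R)\bar y^2+3g_a^2+3\nu^2 .$$
Consequently,
$$\rho'_a\lesssim1+\big(1+Q\rho_a/R\big)\,\mathbb E[\bar y^2\mid x_a]. \tag{15}$$
This also holds when $\rho_a=0$.

**Step 3: bad values carry little error.** Call $x_a$ *heavy* if $\rho_a>\kappa$. Let $\mathcal B_a$ be the set of values in $G_a^1$ that are heavy or lie outside $K_a$.

By (14), heavy values have total probability $O(1/\kappa)$. For these values, (15) and $Q/R\le1/\kappa$ give $\rho'_a\lesssim1+\rho_a\mathbb E[\bar y^2\mid x_a]/\kappa$. The other values of $\mathcal B_a$ have $\rho_a'\le2\kappa$. Thus (13) and (14) give
$$\sum_a\mathbb E[1+\rho'_a;\ x_a\in\mathcal B_a]\lesssim\frac{\lambda\theta}{\kappa}+\kappa\lambda\beta\lesssim\gamma. \tag{16}$$

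By (3) and (7) we have $P\preceq H^1$ and
$$\operatorname{tr}\big(W'(H^1-P)\big)\le\gamma\operatorname{tr}W'+\lambda\beta\operatorname{tr}(W'\Sigma_K)+\sum_a\mathbb E[\rho'_a;\,x_a\notin K_a]\lesssim\gamma .$$
This is the second bound in (6).

**Step 4: the clipping error.** Let $K'=\prod_a(G^1_a\setminus\mathcal B_a)\subseteq K$. We bound $\mathbb E(\bar y-g\mathbf 1_K)^2$ on three events that cover $G^1$.

*(i) $x\notin K'$ and at most one field lies outside the core.* Then some $a$ has $x_a\in\mathcal B_a$ and $x_b\in K_b$ for all $b\ne a$. The integrand is $O(g^2+\nu^2)$, and $\mathbb E'(g^2+\nu^2)\lesssim1+\rho'_a$. By (16), the contribution is $O(\gamma)$.

*(ii) At least two fields lie outside the core.* The integrand is $\bar y^2$. For general fields, independence and (13) bound the contribution by $R(\lambda\beta)^2=4\gamma$.

For standard fields, consider the values of field $a$ that violate one of its $j+1$ inequalities. In a numerical field, each inequality has degree at most four in $\xi$. So for either kind of field, these values form a disjoint union of $O(\lambda d_a)$ test sets. By Step 1, the sum of $p(\mathcal I)$ over all these test sets and all fields is at most $\lambda\beta$. Thus (5) bounds the contribution by $O(\theta\lambda\beta+\lambda d\alpha)=O(\gamma)$.

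*(iii) $x\in K'$.* Here $(\bar y-g)^2\le2\nu^2+2g^4/R$. Since $R=\lambda\kappa Q$, it suffices to show that $\mathbb E_{K'}g^4\lesssim\kappa Q$.

Put $v=x-\mu_{K'}$ and $\Sigma=\Sigma_{K'}$, and write $g=g(\mu_{K'})+w^\top v+v^\top Av$. By (9), each of the three terms has second moment at most $2$ on $K'$. On $K'$ we also have $|v_a|_W^2\le4\kappa$ and $|v_a|_V^2\le4Q$. Therefore (9) and (12) give
$$(w^\top v_a)^2+4|\Sigma^{1/2}Av_a|^2\le8\kappa,\qquad (v_a^\top Av_b)^2\le16\kappa Q .$$
By (10), $\mathbb E_{K'}(w^\top v)^4\lesssim\kappa$.

The quadratic term is the average of $4v_S^\top Av_{S^c}$ over all subsets $S$ of the fields. For a fixed $S$, apply (10) first in the fields of $S$ and then in those of $S^c$:
$$\mathbb E_{K'}(v_S^\top Av_{S^c})^4\lesssim\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^4+\sum_a\mathbb E_{K'}|\Sigma^{1/2}Av_a|^4+\sum_{a\ne b}\mathbb E_{K'}(v_a^\top Av_b)^4 .$$
With squares in place of fourth powers, both sums equal $\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\le1$. The right side is therefore $O(1+\kappa+\kappa Q)$. Jensen's inequality over $S$ finishes the proof. ∎

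## E Proof of Lemma 7

Choose coordinates with $H^1=I$ and $\mu_K=0$, and again write $\mathbb E=\mathbb E_{G^1}$. By (8) and (13), $|\mu_{G^1}|\le\gamma$ and $|c^1|\le2\gamma$.

For a hollow $f$ with matrix $A_f$, define the Hilbert norm
$$\|f\|^2=f(c^1)^2+|\nabla f(c^1)|^2+2\|A_f\|_F^2 .$$
Moving the center by $O(\gamma)$ changes this norm by a factor $1+O(\gamma)$. Hence (9) gives
$$\mathbb Ef^2\le(1+O(\gamma))\|f\|^2,\qquad \mathbb E_K[f^2+|\nabla f|^2]\lesssim\|f\|^2. \tag{17}$$
Let $\mathcal A'$ be the adjoint of the inclusion of this space into $L^2(\mathbb P_{G^1})$. Its operator norm is at most $1+O(\gamma)$. The coefficients of $\mathcal A'\bar y$, as a polynomial in $z$, are the expectations of $\hat b,\hat w,\hat X$.

**Step 1: the population update.** Write $g=g_0+w^\top x+x^\top Ax$ and define
$$h_0(x)=g(Px).$$
This polynomial is hollow because $P$ is block-diagonal. We have $P\preceq I$ and $P\preceq\Sigma_K\preceq2P$. By (I2), Lemma 3, (6) and (9),
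$$g_0^2+|w|^2+\|AP^{1/2}\|_F^2\lesssim1,\qquad |(I-P)^{1/2}w|^2+\|(I-P)^{1/2}AP^{1/2}\|_F^2\lesssim\gamma. \tag{18}$$
In particular, $\|h_0\|\lesssim1$.

The difference $g-h_0$ has no constant term. Its linear coefficient is $(I-P)w$ and its matrix is $(I-P)A+PA(I-P)$. Since $A$ is symmetric, (9) and (18) give
$$\mathbb E_K\big[(g-h_0)^2+|\nabla(g-h_0)|^2\big]\lesssim\gamma. \tag{19}$$

The eigenvalues of $P$ satisfy $1-p_ip_j\le(1-p_i)+(1-p_j)$. Using this in (9) yields
$$\|h_0\|^2-\mathbb E_Kh_0^2\le O(\gamma)+|(I-P)^{1/2}Pw|^2+4\|(I-P)^{1/2}PAP\|_F^2\lesssim\gamma .$$
Together with (13) and (17), this gives
$$\|h_0\|^2-O(\gamma)\le\mathbb E[h_0^2;K]\le\mathbb Eh_0^2\le\|h_0\|^2+O(\gamma).$$
It follows that
$$\mathbb E[h_0^2;K^c]\lesssim\gamma,\qquad \|\mathcal A'h_0-h_0\|^2=\|\mathcal A'h_0\|^2-2\mathbb Eh_0^2+\|h_0\|^2\lesssim\gamma. \tag{20}$$
By (6), (19) and (20), $\mathbb E(\bar y-h_0)^2\lesssim\gamma$. Therefore
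$$\|\mathcal A'\bar y-h_0\|^2\lesssim\gamma. \tag{21}$$

By (I3), the matrix $X_0=PAP$ of $h_0$ satisfies
$$\|X_0\|_*\le\sum_s\|P\Delta_sP\|_*\le\sqrt r\sum_s\|\Delta_sP^{1/2}\|_F\lesssim\sqrt{r\lambda}. \tag{22}$$

**Step 2: the sampling error.** Bernstein's inequality, applied field by field, bounds the total squared error of $\hat b$ and $\hat w$ by $O(Rd\lambda/n+dR\Lambda\lambda^2/n^2)\le\gamma$.

For $\hat X$ we need a variance bound. We have $H^0\preceq4\lambda H^1$ by (3), and $|c^1-c^0|_{(H^0)^{-1}}\lesssim1$ by (8). So in the new frame, (4) becomes
$$\mathbb E[\bar y^2z_az_a^\top]\preceq O(\lambda^2\theta)I .$$

To pass from blocks to the whole matrix, fix a unit vector $v$ and put $\chi_a=v_a^\top z_a$. Then $\sum_a\mathbb E\chi_a^2\le2$ and $\sum_a|\mathbb E\chi_a|\le\gamma$. The sum of the terms with $|\chi_a|\le1$ thus has mean and variance $O(1)$. Outside an event of probability $2e^{-\lambda}$, this sum is $O(\lambda)$ by the scalar Bernstein inequality, and there are only $O(\lambda)$ other terms by (11). In that case
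$$(v^\top z)^2\lesssim\lambda^2+\lambda\sum_a\chi_a^2 .$$
On the exceptional event, $\bar y^2(v^\top z)^2\le Rd\Lambda$. Hence $\mathbb E[\bar y^2zz^\top]\preceq O(\lambda^3\theta)I$.

Now let
$$Y=\bar y\,\big(zz^\top-\mathcal D(zz^\top)\big)\,\mathbf 1\{|z|^2\le2\lambda\Lambda\}.$$
By (11), the indicator vanishes with probability at most $e^{-\lambda}$. So with probability $1-ne^{-\lambda}$ it affects no sample, and it changes the mean by at most $\sqrt Rd\Lambda e^{-\lambda}$. Moreover,
$$\|Y\|_2\lesssim\sqrt R\lambda\Lambda,\qquad \mathbb EY^2\preceq2\,\mathbb E\big[\bar y^2\big(2\lambda\Lambda zz^\top+\Lambda\mathcal D(zz^\top)\big)\big]\preceq O(\lambda^6\theta^2d)I .$$
Bernstein's inequality gives
$$\|\hat X-\mathbb E\hat X\|_2\lesssim\sqrt{\lambda\theta^2/R}\le\lambda^{-7}/\sqrt k .$$
For large $C_0$ this error is below $\delta=1/(2\lambda^2\sqrt k)$.

**Step 3: thresholding.** By (21) and Step 2, $\hat X=X_0+\Xi_1+\Xi_2$ with $\|\Xi_1\|_2\le\delta$ and $\|\Xi_2\|_F^2\lesssim\gamma$. The thresholded matrix $X_1$ minimizes $\frac12\|X_1-\hat X\|_F^2+\delta\|X_1\|_*$, so
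$$\langle\hat X-X_1,\,X_0-X_1\rangle\le\delta(\|X_0\|_*-\|X_1\|_*).$$
Also $|\langle\Xi_1,X_0-X_1\rangle|\le\delta(\|X_0\|_*+\|X_1\|_*)$. Combining these bounds with (22),
$$\|X_1-X_0\|_F^2\le4\delta\|X_0\|_*+\|\Xi_2\|_F^2\lesssim\gamma .$$
Erasing the diagonal blocks does not increase this distance. Thus $\|h-h_0\|^2\lesssim\gamma$ and $\|X\|_F\lesssim1$.

The bound on $K$ follows from (17) and (19). Outside $K$ we use $\min((g-h)^2,R)\le3(\bar y^2+\nu^2+h^2)$. Its contribution is $O(\gamma)$ by (6), (17) and (20). ∎

## F Proof of Lemma 8

Keep the coordinates with $H^1=I$. By Lemma 7 and (9),
$$\|(M^*-N)\Sigma_K^{1/2}\|_F^2\lesssim\gamma. \tag{23}$$

Fix a cut $s$. At every repetition, $F_s=\Gamma N_{[s]}$, where $\Gamma$ is a product of at most $\lambda$ projectors of corank $k$. Thus $\|\Gamma\|_2\le1$ and $\operatorname{rank}(I-\Gamma)\le k\lambda$. Let $\varphi=\|F_sH^{1/2}\|_F^2$ at the start of a repetition, and let $\varphi'$ be its value at the end.

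After Trim, each set $F_sG_a$ has squared diameter at most $4\theta\varphi$. Apply (3) to the subsequent Whiten, and apply (7) to the boxes $K\cap G\subseteq G$. Using (13), the new frame satisfies $H'\preceq2\Sigma_K+Z$ for some $Z\succeq0$ with
$$\operatorname{tr}(F_sZF_s^\top)\le\gamma\varphi+8\theta\lambda\beta\,\varphi\le\varphi/2 .$$
Let $\Pi^*$ project onto the range of $\Gamma M^*_{[s]}$, which has dimension at most $k$. The top $k$ singular vectors do at least as well as $\Pi^*$. So (23) gives
$$\varphi'\le\|(I-\Pi^*)F_sH'^{1/2}\|_F^2\le2\big\|(I-\Pi^*)\Gamma(N-M^*)_{[s]}\Sigma_K^{1/2}\big\|_F^2+\frac\varphi2\le O(\gamma)+\frac\varphi2 .$$

It remains to bound the initial value of $\varphi$. Before scaling, $N$ is a sum of at most $2T$ updates. Each has $\|H^{1/2}(\cdot)H^{1/2}\|_F\lesssim t_0$ in the frame in which it was made, by Lemma 7 and by (24) below in the earlier rounds. By Lemma 3, the same bound holds in every later frame. Thus initially $\varphi\lesssim T^24^T\le\lambda^22^{\lambda/5}$, and after $\lambda$ repetitions $\varphi\lesssim\gamma$.

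Let $G$ and $(c,H)$ now be the box and frame at the end of step 4. By Lemma 3,
$$\sum_s\|H^{1/2}F_sH^{1/2}\|_F^2\lesssim J\gamma. \tag{24}$$
The matrices $\mathcal R_s(F_s+F_s^\top)$ have disjoint supports, and the frame fits $G$. Hence (9) gives $\mathbb E_G[h'^2+|\nabla h'|_H^2]\lesssim J\gamma$.

Take $K\cap G$ as the new core. It satisfies (I1) with $j+1$. The new residual $g-h+h'$ has matrix $\sum_s\mathcal R_s(\Delta'_s)$, where
$$\Delta'_s=D_s+D_s^\top,\qquad D_s=(M^*-N)_{[s]}+F_s=M^*_{[s]}-(I-\Gamma)N_{[s]} .$$
Left singular vectors with nonzero singular value lie in the range of $F_s$. So $F_s$ keeps the block support of $N_{[s]}$, and $\Delta'_s$ is supported on cut $s$. Its rank is at most $2k(1+\lambda)\le r$.

By Lemmas 3 and 7, (23) and (24), all three quantities bounded in (I2) and (I3) are now $O(J\gamma)=O(1/C_0)$. For large $C_0$ they are at most $1/4$. Halving $t$ multiplies each by at most $4$. ∎

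## G Proof of Theorem 1

We first check the probabilities of the boxes, by induction along the run. The losses are as follows.

- The initial box loses at most $\epsilon/2$.
- There are at most $\lambda^3$ calls to Trim, and each loses at most $2/\theta$.
- All calls to Prune together lose $O(\lambda^2/\theta)$.
- A core loses at most $T\beta$ more.
- The auxiliary box $K'$ of Appendix D loses a further $O(1/\kappa)$.

The total is $\epsilon/2+O(\epsilon/\lambda)\le\epsilon\le1/4$.

The initial frame fits the initial box. On that box, $|f^*|\le3dB^3$ and $|\nabla f^*|_H\le3d\lambda B^3$. With $\Delta_s=(M^*_{[s]}+M^{*\top}_{[s]})/t_0$, the sum in (I3) is at most $Jd\lambda^2B^6/t_0^2$. So the initial state is $0$-good with $K=G$.

By Lemma 8, the final state is $T$-good. Its error level is at most $\zeta$, and (I2) gives (2).

The algorithm uses at most $\lambda^3$ batches. Each takes at most $2n$ draws, except with probability $e^{-\lambda}$. The total failure probability is $O(\lambda^3ne^{-\lambda})\le\eta$. Finally, $R=4k\lambda^{23}/\epsilon^2$ for standard fields and $R=4k^2\lambda^{23}/\epsilon^2$ otherwise, so $2\lambda^3n$ is the stated sample bound.

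Membership in $G$ is decided by polynomially many intervals, categories and quadratic inequalities. All other steps are linear algebra on matrices of size at most $d$. ∎

## H Proofs of Proposition 2 and Corollary 9

**Proposition 2.** Take two categorical fields of dimension $d/2$. Each is $0$ with probability $1-20\epsilon$ and is otherwise a uniform basis vector. Let $f^*=x_1^\top Mx_2$. Split the columns of $M$ into $k/2$ equal groups, and fill each pair of a row and a group with one independent random sign. This is model (1) with $B=d$, and it contains $kd/4$ signs.

A box of probability at least $1-\epsilon$ contains at least 95% of the rows and 95% of the columns. Under (2), the entries inside the box whose signs are mispredicted form at most a $\zeta^2/(20\epsilon)^2\le1/400$ fraction of all entries. So at most 10% of all entries are mispredicted. If (2) holds with probability $3/4$, the expected mispredicted fraction is at most $0.325$.

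With $n$ samples, a given sign is observed with probability at most $1600\epsilon^2n/(kd)$. An unobserved sign is mispredicted with probability at least $1/2$. If $n\le kd/(4800\epsilon^2)$, the expected mispredicted fraction is therefore at least $1/3$, a contradiction. ∎

**Corollary 9.** Apply Theorem 1 with accuracy $\zeta'$. Since $\mathbb P(K)\ge1-\epsilon$, we have $\mathbb P_K(|x_a-\mu_{K,a}|\ge\upsilon)\ge\epsilon$ for every $a$. Hence $\Sigma_K\succeq\epsilon\upsilon^2I$.

By (9), the matrix of $\hat f-f^*$, and its value and gradient at $\mu_K$, all have norm at most $\zeta'/(\epsilon\upsilon^2)$. Since $|\mu_K|\le\sqrt dB$, the coefficients of $\hat f-f^*$ at the origin have norm $O(dB^2\zeta'/(\epsilon\upsilon^2))$. Taking $\zeta'$ to be a small constant multiple of $\zeta\epsilon\upsilon^2/(dB^2)$ changes only the logarithmic factor. ∎
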